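\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Exact Variance Exponents and Degree Thresholds\\ for Polynomial Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

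\begin{abstract}
We consider score matching with polynomial potentials of degree $N$ under
Ornstein--Uhlenbeck flow. The initial law is non-Gaussian, and its density
relative to the standard Gaussian is bounded above and below. In dimension
one, Miyatake proved that along subsequences of degrees the asymptotic
variance at time $t$ is at least $4^{N-o(N)}$ for direct score matching and
at least $(4e^{-4t})^Ne^{-o(N)}$ for operator-informed score matching (OISM).
We show that the two variances equal $9^{N+o(N)}$ and
$(1+2e^{-2t})^{2N+o(N)}$, along all degrees and in every fixed dimension.
OISM is therefore exponentially unstable at every positive time. We also
settle the open case of a degree that grows with the sample size $n$. The
estimators pass from consistency to divergence at $N\sim\frac12\log n$ and
$N\sim\frac12e^{2t}\log n$, respectively. With the best possible degree,
their squared error is $\exp(-\Theta(\sqrt{\log n}))$.
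\end{abstract}

\section{Introduction and Background}

Suppose that $n$ observations are drawn independently from a law $\rho_0$ on
$\R^d$. The Ornstein--Uhlenbeck (OU) process
\[
  \mathrm dX_t=-X_t\dd t+\sqrt2\dd B_t,\qquad X_0\sim\rho_0,
\]
carries $\rho_0$ towards the standard Gaussian law $\gamma$. Denote its
semigroup by $P_t$, the law of $X_t$ by $\rho_t$, and the density of $\rho_t$
by $p_t$. A diffusion model generates samples by reversing this process, and
for that it needs an estimate of the score $s_t=\nabla\log p_t$ \cite{song}.

The eigenfunctions of $P_t$ are the Hermite polynomials, so it is natural to
fit $s_t$ by the gradient of a polynomial of degree at most $N$. Direct score
matching \cite{hyv} computes this fit from simulated copies of $X_t$.
Operator-informed score matching (OISM), due to Shen et al.\ \cite{shen},
integrates out the simulation noise exactly. Khoo, Oster, and Peng
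\cite{khoo} give a related eigenfunction method.

Let $V_N(t)$ and $V_N^{\mathrm{OI}}(t)$ be the asymptotic $L^2(\rho_t)$
variances of the two estimators. Miyatake \cite[Theorems 3.1 and 3.2]{miy}
showed that if $d=1$, $\rho_0\ne\gamma$, and
$\mathrm d\rho_0/\mathrm d\gamma$ is bounded above and away from zero, then
\begin{equation}\label{eq:old}
  \limsup_{N\to\infty}\frac{\log V_N(t)}N\ge\log4,\qquad
  \limsup_{N\to\infty}\frac{\log V_N^{\mathrm{OI}}(t)}N\ge\log4-4t .
\end{equation}
These bounds allow the instability to disappear at well-chosen degrees or,
for OISM, at times $t\ge(\log4)/4$. They also send $n$ to infinity before
$N$, and the case $N=N(n)$ is posed as an open question in
\cite[Section 5]{miy}. We resolve all three points.

\subsection*{Main results}

Fix $d\ge1$, $t>0$, and a law $\rho_0\neq\gamma$ for which
$\mathrm d\rho_0/\mathrm d\gamma$ is bounded above and away from zero.

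\medskip
\noindent\textbf{Informal Theorem 1 (Exact variance exponents).}
As $N\to\infty$ through all integers,
\[
  V_N(t)=9^{N+o(N)},\qquad
  V_N^{\mathrm{OI}}(t)=(1+2e^{-2t})^{2N+o(N)}.
\]

\noindent\textbf{Informal Theorem 2 (Sharp degree thresholds).}
Put $N_*=\frac12\log n$ for direct score matching and
$N_*=\frac12e^{2t}\log n$ for OISM, and fix $\epsilon\in(0,1)$. With
probability tending to one, the squared $L^2(\rho_t)$ error is
$e^{-\Theta(\sqrt N)}$ at all large degrees $N\le(1-\epsilon)N_*$, and it
exceeds a positive power of $n$ at all degrees $N\ge(1+\epsilon)N_*$. The
smallest error over all degrees is $\exp(-\Theta(\sqrt{\log n}))$.

\paragraph{Variance exponents: remarks and related work.}
Koehler, Heckett, and Risteski \cite{khr} explain inefficiency of score
matching through poor isoperimetry of the target. The closest work to ours is
\cite{miy}, which traces a different inefficiency to products of Hermite
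polynomials. The constant $4$ in \eqref{eq:old} comes from the top Hermite
component of such a product. The full product is larger: the fourth moment of
the $N$th normalized Hermite polynomial is $9^{N+o(N)}$, and Larsson-Cohn
\cite{lc} gives its precise asymptotics. This does not by itself determine
the variance, since the fitted score combines many Hermite polynomials with
coefficients of unknown sign and size.

Informal Theorem 1 improves \eqref{eq:old} in four ways.
\begin{itemize}
\item \textbf{The exponents are exact.} Both are strictly larger than the
bounds in \eqref{eq:old}, and neither depends on $\rho_0$ or $d$.
\item \textbf{All times are covered.} The OISM exponent
$2\log(1+2e^{-2t})$ is positive for every $t$.
\item \textbf{All degrees are covered.} The limits exist, so no subsequence
of degrees avoids the growth.
\item \textbf{All dimensions are covered.} For $d>1$, \cite[Remark 3.3]{miy}
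treats only the product of a one-dimensional law with a Gaussian. We need no
product structure.
\end{itemize}

\paragraph{Degree thresholds: remarks and related work.}
Unweighted least squares with Hermite polynomials and Gaussian samples is
known to be delicate. Hampton and Doostan \cite{hd} obtain coherence bounds
that are exponential in the degree, and Cohen and Migliorati \cite{cm} avoid
the difficulty by weighted sampling. Smedira et al.\ \cite{sme} prove
finite-sample upper bounds for score matching in polynomial exponential
families. In our setting the target belongs to no such family, and we prove
both upper and lower bounds as the degree grows. Two consequences stand out.
\begin{itemize}
\item \textbf{The variance does not locate the threshold.} The ratio of the
asymptotic variance to $n$ already diverges at degrees where the estimator
is still consistent (Remark~\ref{rem:window}).
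\item \textbf{No choice of degree gives a polynomial rate.} A logarithmic
rate is suggested heuristically in \cite{miy}. At a fixed positive time, the
true rate is faster than every power of $1/\log n$ and slower than every
power of $1/n$. For comparison, Wibisono, Wu, and Yang \cite{wwy} obtain the
rate $1/n$, up to logarithms, with a regularized kernel estimator when the
data are subgaussian with a Lipschitz score.
\end{itemize}

Both lower bounds rest on one inequality, Proposition~\ref{prop:gap}. It says
that a polynomial of moderate norm cannot satisfy the score-matching equations
with exponential accuracy at frequencies beyond its own. The reason is that
$p_t$ has a complex zero, an observation that we take from
\cite[Lemma B.3]{miy}. The argument resembles Ostrowski's theory of gaps and
overconvergence for power series \cite[Chapter 11]{rem}. It also uses the
Bargmann transform \cite{barg} and the bounded test functions of Boccardo and
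Gallou\"et \cite{bg}.

Section~\ref{sec:setup} defines the estimators. Section~\ref{sec:var} finds
the variance exponents, Section~\ref{sec:finite} treats growing degrees, and
Section~\ref{sec:disc} lists what remains open. The technical proofs are in
the appendices.

\paragraph{AI usage.}
The arguments and text of this paper were produced by an AI system.

\section{Score matching along OU flow}\label{sec:setup}

The symbols $\norm\cdot$ and $\langle\cdot,\cdot\rangle$ refer to
$L^2(\gamma)$, in the dimension at hand. The symbol $\norm\cdot_{L^p}$ refers
to Lebesgue measure. Let $p_\gamma$ be the density of $\gamma$, and let
$\cP_N$ be the real polynomials of total degree at most $N$. The orthonormal
Hermite polynomials are defined by
\begin{equation}\label{eq:gen}
  e_z(y):=e^{zy-z^2/2}=\sum_{k\ge0}\frac{z^k}{\sqrt{k!}}\,\phi_k(y).
\end{equation}
We write $\phi_\alpha$ for their tensor products. For a unit vector
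$\omega\in\R^d$ we put $\phi_{k,\omega}(x)=\phi_k(\omega\cdot x)$. Then
$P_t\phi_{k,\omega}=e^{-kt}\phi_{k,\omega}$ and
$\nabla\phi_{k,\omega}=\sqrt k\,\phi_{k-1,\omega}\,\omega$.

\smallskip
\noindent\textbf{Assumptions.}\quad
In the whole paper $d\ge1$ and $t>0$ are fixed, and
$r_0=\mathrm d\rho_0/\mathrm d\gamma$ satisfies
\begin{equation}\label{eq:ass}
  0<m\le r_0\le M<\infty,\qquad r_0\not\equiv1.
\end{equation}
The ratio $r_t=p_t/p_\gamma=P_tr_0$ then also takes values in $[m,M]$.
Positive constants $c,C$ may change from line to line. They may depend on
$d,t,\rho_0,m,M$ and on the parameters fixed in a statement, but not on $N$,
$n$, or the polynomial under consideration.

\subsection{Direct score matching}

For a probability measure $\mu$ with finite moments, the score-matching loss
is $L_\mu(f)=\int(\frac12|\nabla f|^2+\Delta f)\dd\mu$. This is a convex
quadratic, so its minimizers over $\cP_N$ are the solutions $f\in\cP_N$ of
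\begin{equation}\label{eq:normal}
  \int(\nabla h\cdot\nabla f+\Delta h)\dd\mu=0\qquad\text{for all }h\in\cP_N .
\end{equation}
Let $f_N^\star$ be a minimizer for $\mu=\rho_t$. Integration by parts shows
that $\nabla f_N^\star$ is the projection of $s_t$ onto $\nabla\cP_N$ in
$L^2(\rho_t)$. Since $s_t(x)+x$ is bounded (Appendix~\ref{app:support}),
\begin{equation}\label{eq:bounded}
  \norm{\nabla f_N^\star}\le C_0:=1+m^{-1/2}\norm{s_t}_{L^2(\rho_t)}<\infty .
\end{equation}
Direct score matching runs the process independently from each observation
$X_0^{(i)}$ and minimizes $L_\mu$ for
$\mu=\widehat\mu_0:=\frac1n\sum_i\delta_{X_t^{(i)}}$.

\subsection{Operator-informed score matching}

Put $\sigma^2=1-e^{-2t}$. OISM minimizes $L_\mu$ for
$\mu=\widehat\mu_t:=\frac1n\sum_i\mathcal N(e^{-t}X_0^{(i)},\sigma^2I)$.
We treat the two methods together through a parameter $\tau$, equal to $0$
for the direct method and to $t$ for OISM. Set
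\[
  q=e^{-2\tau},\qquad Y_i=X^{(i)}_{t-\tau},\qquad\text{so that}\qquad
  \int h\dd\widehat\mu_\tau=\frac1n\sum_{i=1}^nP_\tau h(Y_i).
\]

Write $\Psi h=\nabla h\cdot\nabla f_N^\star+\Delta h$. Choose $h_j\in\cP_N$
whose gradients form an orthonormal basis of $\nabla\cP_N$ in $L^2(\rho_t)$.
The asymptotic variance is
\begin{equation}\label{eq:V}
  V_N^\tau=\sum_j\norm{P_\tau\Psi h_j}_{L^2(\rho_{t-\tau})}^2 .
\end{equation}
The sum does not depend on the basis. It is the quantity $\tr(A^{-1}\Sigma)$
of \cite{miy}, written in a basis whose Gram matrix $A$ is the identity. Thus
$V_N^0=V_N(t)$ and $V_N^t=V_N^{\mathrm{OI}}(t)$.

\section{Exact variance growth under OU flow}\label{sec:var}

\begin{theorem}[Exact variance exponents]\label{thm:var}
Assume \eqref{eq:ass}. For every $d\ge1$ and $t>0$,
\[
  \lim_{N\to\infty}\frac{\log V_N(t)}N=\log9,\qquad
  \lim_{N\to\infty}\frac{\log V_N^{\mathrm{OI}}(t)}N=2\log(1+2e^{-2t}).
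\]
\end{theorem}

In the common notation, the claim is that
$N^{-1}\log V_N^\tau\to2\log(1+2q)$. The condition $r_0\not\equiv1$ is
necessary: if $\rho_0=\gamma$ and $N\ge2$, then
$V_N^\tau=\sum_{|\alpha|\le N}|\alpha|q^{|\alpha|}$.

\subsection{Upper bound}

\begin{lemma}[Products of polynomials]\label{lem:prod}
For $F,G\in\cP_N$ and $0<\theta\le1$,
\[
  \norm{P_\tau(FG)}_{L^{1+\theta}(\gamma)}\le(1+2\theta q)^N\norm F\,\norm G .
\]
\end{lemma}

\begin{proof}
Nelson's theorem \cite{nel} states that $P_u$ is a contraction from
$L^a(\gamma)$ to $L^b(\gamma)$ when $a>1$ and $b-1=e^{2u}(a-1)$. Together
with H\"older's inequality, it bounds the left side by
$\norm F_{L^b(\gamma)}\norm G_{L^b(\gamma)}$ with $b=2+2\theta q$. Let
$e^{2u}=1+2\theta q$. We can write $F=P_u\widetilde F$ with
$\norm{\widetilde F}\le e^{uN}\norm F$. Nelson's theorem then gives
$\norm F_{L^b(\gamma)}\le e^{uN}\norm F$, and likewise for $G$.
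\end{proof}

The sum \eqref{eq:V} has at most $CN^d$ terms. Each satisfies
$\norm{\nabla h_j}\le m^{-1/2}$ and
$\norm{\Delta h_j}\le\sqrt{dN}\norm{\nabla h_j}$. Hence \eqref{eq:bounded}
and Lemma~\ref{lem:prod} with $\theta=1$ give
\begin{equation}\label{eq:upper}
  V_N^\tau\le CN^{d+1}(1+2q)^{2N}.
\end{equation}

\subsection{Mechanism behind the lower bound}

The first step rules out cancellation. If the products of a univariate
polynomial fall exponentially short of Lemma~\ref{lem:prod}, then a fixed
fraction of its highest coefficients must be exponentially small.

\begin{lemma}[Small products force a gap]\label{lem:small}
Fix $\delta\in(0,1)$. There is $c\in(0,1)$ such that the following holds for
all large $J$. If $v=\sum_{k\le J}v_k\phi_k$ satisfies $\norm v\le1$ and
\[
  \norm{P_\tau(v\phi_j)}\le(1+2q)^Je^{-\delta J}\qquad(0\le j\le J),
\]
then $|v_k|\le e^{-cJ}$ for $(1-c)J\le k\le J$.
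\end{lemma}

The second step shows that the fitted score cannot have such a gap. For a
polynomial $f$, define
\[
  a_k(f)=\sup_{|\omega|=1}|\langle\partial_\omega f,\phi_{k,\omega}\rangle|,
  \qquad
  D_{\mu,f}(\xi)=\int\bigl(i\xi\cdot\nabla f(x)-|\xi|^2\bigr)
     e^{i\xi\cdot x}\dd\mu(x).
\]
The number $a_k(f)$ measures the content of $\nabla f$ at frequencies near
$\sqrt k$. The \emph{defect} $D_{\mu,f}(\xi)$ is the left side of
\eqref{eq:normal} for the plane wave $h=e^{i\xi\cdot x}$. We write $D_{p,f}$
when $\mu$ has density $p$.

Section~\ref{sec:finite} needs the second step for a random density, so we
state it for a class of densities. A \emph{mixture} is the density of a law
$\nu*\mathcal N(0,\sigma^2I)$, where $\nu$ is any probability measure. Every
mixture extends to an entire function on $\CC^d$. A mixture $p$ is
\emph{$N$-admissible} if
\begin{equation}\label{eq:adm}
  p\le MN^{d+1}p_\gamma\ \text{ on }\R^d,\qquad
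  \sup_{z\in\CC^d,\ |z|\le R_0}|p(z)-p_t(z)|\le\epsilon_0 .
\end{equation}
The constants $R_0$ and $\epsilon_0$ depend only on $p_t$ and are chosen in
Appendix~\ref{app:obstruction}. The density $p_t$ is $N$-admissible for every
$N$.

\begin{proposition}[No spectral gap]\label{prop:gap}
Fix $0<b<b'$. There are $c,C>0$ such that, for all large $N$, all
$N$-admissible $p$, and all $f\in\cP_N$,
\[
  \sup_{k\ge bN}a_k(f)+\norm{D_{p,f}}_{L^2(|\xi|^2\le b'N)}+e^{-cN}\ \ge\ K^{-C},
  \qquad K:=e^{\sqrt N}(1+\norm{\nabla f}).
\]
\end{proposition}

Both statements are proved in Appendix~\ref{app:var}.

\begin{proof}[Proof of Theorem~\ref{thm:var}]
In view of \eqref{eq:upper}, only the lower bound remains. If it fails, there
is $\delta\in(0,\frac12\log(1+2q))$ with
$V_N^\tau\le(1+2q)^{2N}e^{-4\delta N}$ for infinitely many $N$. Take a large
such $N$ and put $J=N-1$.

Fix $\omega$ and $j\le J$, and let $h=\phi_{j+1,\omega}/\sqrt{j+1}$. Then
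$\norm{\nabla h}^2_{L^2(\rho_t)}\le M$, and a multiple of $h$ can serve as
$h_1$ in \eqref{eq:V}. Therefore
\[
  \norm{P_\tau\Psi h}^2\le\frac MmV_N^\tau,\qquad
  \Psi h=\phi_{j,\omega}\,\partial_\omega f_N^\star+\phi_j'(\omega\cdot x).
\]
Conditional expectation under $\gamma$ given $\omega\cdot x$ is the
orthogonal projection onto the closed span of the $\phi_{k,\omega}$. It
therefore commutes with $P_\tau$. It maps $\partial_\omega f_N^\star$ to
$v(\omega\cdot x)$, where
$v=\sum_{k\le J}\langle\partial_\omega f_N^\star,\phi_{k,\omega}\rangle\phi_k$.
It follows that
\[
  \norm{P_\tau(v\phi_j)}\le\sqrt{MV_N^\tau/m}+\sqrt N\le(1+2q)^Je^{-\delta J}.
\]
Apply Lemma~\ref{lem:small} to $v/C_0$. The resulting constant $c_1\in(0,1)$
does not depend on $\omega$, so $a_k(f_N^\star)\le Ce^{-c_1N}$ for all
$k\ge bN$, where $b=1-c_1$.

Next put $b'=1-c_1/2$ and $W=r_t(\nabla f_N^\star-s_t)$. We have
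$\norm W\le C$, and the projection property gives
$\langle\omega\cdot W,\phi_{k,\omega}\rangle=0$ for $k<N$. Integration by
parts gives
$D_{p_t,f_N^\star}(s\omega)=is\int(\omega\cdot W)e^{is\omega\cdot x}\dd\gamma$.
Let $Q_\lambda$ be a Poisson variable with mean $\lambda$. By
\eqref{eq:poisson}, Cauchy--Schwarz, and \eqref{eq:chernoff},
\[
  |D_{p_t,f_N^\star}(s\omega)|\le Cs\,\PP(Q_{s^2}\ge N)^{1/2}\le Ce^{-cN}
  \qquad(0\le s\le\sqrt{b'N}).
\]
For $p=p_t$ and $f=f_N^\star$, the left side in Proposition~\ref{prop:gap} is
thus at most $Ce^{-cN}$. By \eqref{eq:bounded}, the right side is at least
$e^{-C\sqrt N}$. This is impossible for large $N$.
\end{proof}

\begin{remark}[Local minimax lower bound]
For $d=1$, fixed $N$, and large $n$, \cite[Theorem 3.7]{miy} shows that every
estimator of the projected score has worst-case squared risk at least
$cV_N^{\mathrm{OI}}(t)/n$ over a family of laws whose densities relative to
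$\rho_0$ are $1+O(n^{-1/2})$. Here $c$ is universal. By
Theorem~\ref{thm:var}, this bound is exponential in $N$ at every time and
along all degrees.
\end{remark}

\section{Estimation with a growing degree}\label{sec:finite}

Define the approximation error and the total error by
\[
  B_N=\norm{\nabla f_N^\star-s_t}_{L^2(\rho_t)}^2,\qquad
  \cE_N^\tau=\inf\bigl\{\norm{\nabla f-s_t}^2_{L^2(\rho_t)}:
     f\text{ minimizes }L_{\widehat\mu_\tau}\text{ over }\cP_N\bigr\}.
\]
The OISM score always exists and is unique, because $\widehat\mu_t$ has a
positive density. The direct loss may have no minimizer, and then
$\cE_N^0=\infty$.

\begin{theorem}[Sharp degree thresholds]\label{thm:finite}
Assume \eqref{eq:ass}, and fix $\tau\in\{0,t\}$ and $\kappa>0$. There is
$c>0$ such that the following hold with probability tending to one as
$n\to\infty$.
\begin{enumerate}
\item[(a)] If $\kappa<e^{2\tau}/2$, then for all $1\le N\le\kappa\log n$ the
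fitted score is unique and $B_N\le\cE_N^\tau\le B_N+n^{-c}$.
\item[(b)] If $\kappa>e^{2\tau}/2$, then $\cE_N^\tau\ge n^c$ for all
$N\ge\kappa\log n$. For OISM, moreover, $\cE_N^t\ge e^{cN}$ for all such $N$.
\end{enumerate}
\end{theorem}

Degree $N$ thus requires $e^{(2+o(1))N}$ observations with the direct method
and $e^{(2e^{-2t}+o(1))N}$ observations with OISM. The theorem and the next
two propositions are proved in Appendix~\ref{app:finite}.

\subsection{Approximation error}

\begin{proposition}[Root-exponential approximation]\label{prop:bias}
For all $N\ge1$, we have $e^{-C\sqrt N}\le B_N\le Ce^{-c\sqrt N}$.
\end{proposition}

The upper bound is the classical rate for Hermite expansions of functions
analytic in a strip \cite{hille,wz}. The lower bound shows that this rate
cannot be beaten along any subsequence of degrees.

\subsection{Finite-sample estimation}

Part (a) of Theorem~\ref{thm:finite} comes from Lemma~\ref{lem:prod} with
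$\theta$ close to zero. Part (b) comes from a comparison of two radii.
Polynomials of degree $N$ carry $L^2(\gamma)$ mass out to radius $2\sqrt N$.
The measure $\widehat\mu_\tau$, however, is negligible relative to $\gamma$
beyond radius $e^\tau\sqrt{2\log n}$. The two radii agree at the threshold.
Above it, the normal equations extend to more frequencies than
Proposition~\ref{prop:gap} allows for a fit of moderate norm.

\begin{proposition}[Light tails force a gap]\label{prop:light}
Fix $\beta\in(0,1)$ and $\epsilon>0$. There is $c\in(0,1)$ such that the
following holds for all large $N$. Suppose that
\begin{equation}\label{eq:light}
  \int e^{|x|^2/2}\dd\mu\le N^{d+1},\qquad
  \int_{|x|>2\beta\sqrt N}e^{|x|^2/2}\dd\mu\le e^{-\epsilon N},
\end{equation}
and that $f\in\cP_N$ solves \eqref{eq:normal}. Then
$|D_{\mu,f}(\xi)|\le e^{-cN}(1+\norm{\nabla f})$ whenever $|\xi|^2\le(1+c)N$.
\end{proposition}

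\begin{remark}[Variance and consistency]\label{rem:window}
Since $\log(1+2q)>q$ for $0<q\le1$, we can choose $\kappa$ with
$1/(2\log(1+2q))<\kappa<1/(2q)$. Let $N=\lfloor\kappa\log n\rfloor$. Then
$V_N^\tau/n\to\infty$ by Theorem~\ref{thm:var}. Nevertheless
$\cE_N^\tau\to0$ in probability, by Theorem~\ref{thm:finite}(a) and
Proposition~\ref{prop:bias}.
\end{remark}

\subsection{Estimation rate}

\begin{corollary}[Best rate over all degrees]
Assume \eqref{eq:ass} and let $\tau\in\{0,t\}$. With probability tending to
one,
\[
  e^{-C\sqrt{\log n}}\le\inf_{N\ge1}\cE_N^\tau\le e^{-c\sqrt{\log n}} .
\]
\end{corollary}

\begin{proof}
For the upper bound, take $N=\lfloor\frac14\log n\rfloor$ in
Theorem~\ref{thm:finite}(a) and Proposition~\ref{prop:bias}. For the lower
bound, $\cE_N^\tau\ge B_N\ge e^{-C\sqrt{\log n}}$ when $N\le e^{2\tau}\log n$.
Theorem~\ref{thm:finite}(b) covers all larger $N$.
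\end{proof}

The lower bound holds for all degrees at once. It therefore applies to every
rule that selects the degree from the data.

\section{Discussion and open questions}\label{sec:disc}

Semigroup averaging lowers the base of the variance growth from $9$ to
$(1+2e^{-2t})^2$ and multiplies the usable degree by $e^{2t}$. At a fixed
time, the variance remains exponential and the rate remains subpolynomial.

Several finer questions remain. We have not identified the $o(N)$ term in
Theorem~\ref{thm:var}, and we expect it to depend on the complex zeros of
$p_t$. Theorem~\ref{thm:finite} does not cover the critical case
$N\sim\frac12e^{2\tau}\log n$, and its upper bound holds in probability, with
no claim about expected error. Our constants depend on $t$, so the error
integrated down to time zero needs a separate analysis. Finally,
Theorem~\ref{thm:finite}(b) concerns exact minimizers. It would be useful to
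know which rates penalized or clipped polynomial fits can attain.

\begin{thebibliography}{99}
\bibitem{barg} V. Bargmann. On a Hilbert space of analytic functions and an
associated integral transform. \emph{Comm. Pure Appl. Math.} 14 (1961), 187--214.
\bibitem{bg} L. Boccardo and T. Gallou\"et. Non-linear elliptic and parabolic
equations involving measure data. \emph{J. Funct. Anal.} 87 (1989), 149--169.
\bibitem{cm} A. Cohen and G. Migliorati. Optimal weighted least-squares
methods. arXiv:1608.00512.
\bibitem{hd} J. Hampton and A. Doostan. Coherence motivated sampling and
convergence analysis of least-squares polynomial chaos regression. arXiv:1410.1931.
\bibitem{hille} E. Hille. Contributions to the theory of Hermitian series II.
\emph{Trans. Amer. Math. Soc.} 47 (1940), 80--94.
\bibitem{hyv} A. Hyv\"arinen. Estimation of non-normalized statistical models
by score matching. \emph{J. Mach. Learn. Res.} 6 (2005), 695--709.
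\bibitem{ind} J. Indritz. An inequality for Hermite polynomials.
\emph{Proc. Amer. Math. Soc.} 12 (1961), 981--983.
\bibitem{khoo} Y. Khoo, M. Oster, and Y. Peng. Optimization-free diffusion
model -- a perturbation theory approach. arXiv:2505.23652.
\bibitem{khr} F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency
of score matching: the view from isoperimetry. \emph{ICLR}, 2023.
\bibitem{lc} L. Larsson-Cohn. $L^p$-norms of Hermite polynomials and an
extremal problem on Wiener chaos. \emph{Ark. Mat.} 40 (2002), 133--144.
\bibitem{miy} B. Miyatake. Approximation families and the statistical
efficiency of denoising score matching. arXiv:2610.36205.
\bibitem{nel} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12
(1973), 211--227.
\bibitem{ran} T. Ransford. \emph{Potential Theory in the Complex Plane}.
Cambridge University Press, 1995.
\bibitem{rem} R. Remmert. \emph{Classical Topics in Complex Function Theory}.
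Springer, 1998.
\bibitem{shen} Z. Shen, H. Wang, M. Riabiz, and C. J. Oates. Operator-informed
score matching for Markov diffusion models. arXiv:2406.09084.
\bibitem{sme} D. Smedira, A. Jayakumar, S. Misra, M. Vuffray, and A. Y. Lokhov.
Finite sample bounds for learning with score matching. arXiv:2605.14168.
\bibitem{song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon,
and B. Poole. Score-based generative modeling through stochastic differential
equations. \emph{ICLR}, 2021.
\bibitem{sw} E. M. Stein and G. Weiss. \emph{Introduction to Fourier Analysis
on Euclidean Spaces}. Princeton University Press, 1971.
\bibitem{vbe} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute
moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}
36 (1965), 299--303.
\bibitem{wz} H. Wang and L. Zhang. Convergence analysis of Hermite
approximations for analytic functions. arXiv:2312.07940.
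\bibitem{wwy} A. Wibisono, Y. Wu, and K. Y. Yang. Optimal score estimation via
empirical Bayes smoothing. arXiv:2402.07747.
\end{thebibliography}

\appendix

\section{Supporting derivations}\label{app:support}

\subsection{Hermite estimates}

For real $y$, we have $|\phi_k(y)|\le e^{y^2/4}$ \cite{ind}. For complex $y$
and $k\ge1$, Cauchy's estimate for \eqref{eq:gen} on the circle $|z|=\sqrt k$
and Stirling's formula give $|\phi_k(y)|\le Ck^{1/4}e^{|y|\sqrt k}$, as in
\cite[Lemma B.2]{miy}. By Cauchy--Schwarz, every $F\in\cP_N$ with $N\geq1$
satisfies
\begin{equation}\label{eq:point}
  |F(x)|\le CN^{d/2}e^{|x|^2/4}\norm F\quad(x\in\R^d),\qquad
  \sup_{z\in\CC^d,\ |z|\le R}|F(z)|\le e^{C_R\sqrt N}\norm F .
\end{equation}

Let $Q_\lambda$ be Poisson with mean $\lambda$. Taking $z=is$ in
\eqref{eq:gen} shows that, for $u\in L^2(\gamma)$ and $s\ge0$,
\begin{equation}\label{eq:poisson}
  \int u\,e^{is\omega\cdot x}\dd\gamma
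  =\sum_{k\ge0}i^k\,\PP(Q_{s^2}=k)^{1/2}\langle u,\phi_{k,\omega}\rangle .
\end{equation}
For each $\theta\in(0,1)$, Chernoff's bound provides $c>0$ with
\begin{equation}\label{eq:chernoff}
  \PP(Q_\lambda\le\theta\lambda)\le e^{-c\lambda},\qquad
  \PP(Q_\lambda\ge N)\le e^{-cN}\quad\text{if }\lambda\le\theta N .
\end{equation}

\subsection{Complex extensions}

Let $p$ be a mixture and put $r=p/p_\gamma$. Taking the modulus of the
Gaussian kernel, and using $|p_\gamma(x+iy)|\ge p_\gamma(x)$, we find
\begin{equation}\label{eq:mix}
  |p(x+iy)|\le p(x)e^{|y|^2/(2\sigma^2)},\qquad
  |r(x+iy)|\le r(x)e^{|y|^2/(2\sigma^2)} .
\end{equation}
Cauchy's estimates now have two consequences. First, since
$p(x)\le(2\pi\sigma^2)^{-d/2}$, both $p$ and $\nabla p$ are bounded on each
complex ball, uniformly over all mixtures. Second, if $r\le\Lambda$ on
$\R^d$, then the derivatives of $r$ up to order two are at most $C\Lambda$ in
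modulus on the tube $|y|\le1$. In particular,
$s_t(x)+x=\nabla r_t(x)/r_t(x)$ is bounded.

We use the following form of the \emph{two-constants theorem}
\cite[Section 4.3]{ran}. Let $\Omega$ be an open disc, $I\subset\Omega$ a
compact segment of positive length, and $\Gamma\subset\Omega$ a compact set.
There is $\theta\in(0,1)$ such that every bounded holomorphic function $h$ on
$\Omega$ satisfies
\begin{equation}\label{eq:two}
  \sup_\Gamma|h|\le\bigl(\sup_I|h|\bigr)^\theta
                   \bigl(\sup_\Omega|h|\bigr)^{1-\theta}.
\end{equation}

\section{Proofs for the variance exponents}\label{app:var}

\subsection{Products and high-degree coefficients}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Define the polynomial
\[
  h(w)=\sum_{l=0}^Jv_{J-l}\,\varkappa_l\,w^l,\qquad
  \varkappa_l=\prod_{i=0}^{l-1}(1-i/J)^{1/2}.
\]
It satisfies $|h|\le\sum_k|v_k|\le\sqrt{J+1}$ on the unit disc. We show that
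$h$ is exponentially small on a fixed real segment.

\emph{Step 1: a generating identity.}
Put $S=\sqrt{1+2q}$, $\zeta=2q\sqrt J/S$, and
$g_j=\langle v\phi_j,e_\zeta\rangle$. We have
$e_\zeta=P_\tau e_{\zeta/\sqrt q}$ and $\norm{e_z}=e^{z^2/2}$ for real $z$.
Since $P_\tau$ is self-adjoint, the hypothesis gives
\begin{equation}\label{eq:gj}
  |g_j|\le S^{2J}e^{-\delta J}e^{2qJ/S^2}\qquad(j\le J).
\end{equation}
Pairing the identity $e_ye_\zeta=e^{y\zeta}e_{y+\zeta}$ with $v$ yields
\begin{equation}\label{eq:genid}
  \sum_{j\ge0}g_j\frac{y^j}{\sqrt{j!}}
  =e^{y\zeta}\sum_{k\le J}v_k\frac{(y+\zeta)^k}{\sqrt{k!}} .
\end{equation}
We substitute $y=\sqrt Je^{-s}/S$ and introduce
\[
  u_j=\frac{g_jJ^{j/2}}{S^j\sqrt{j!}},\qquad Z=\frac{J^{J/2}}{\sqrt{J!}},\qquad
  w(s)=\frac S{e^{-s}+2q},\qquad \varphi(s)=\frac{2q}{S^2}e^{-s}-\log w(s).
\]
Then $y+\zeta=\sqrt J/w(s)$. Since $w(0)=1/S<1$, we can fix $s_0\in(0,1)$
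with $w<1$ on $[0,s_0]$. For $s$ in this interval,
\begin{equation}\label{eq:env}
  \sum_ju_je^{-js}=Ze^{J\varphi(s)}h(w(s)),\qquad
  \sum_j|u_j|e^{-js}\le\sqrt{J+1}\,Ze^{J\varphi(s)} .
\end{equation}
The equality restates \eqref{eq:genid}. For the inequality, note that each
function $e^{y\zeta}(y+\zeta)^k$ has nonnegative Taylor coefficients in $y$.
The sum of absolute values is therefore at most the right side of
\eqref{eq:genid} with $|v_k|$ in place of $v_k$.

\emph{Step 2: three ranges of $j$.}
The function $\varphi$ is strictly convex, and $\varphi'(0)=-(2q+1)/S^2=-1$.
Hence $\chi(s):=\varphi(s)-\varphi(0)+s$ is positive for $s>0$ and is
$O(s^2)$ near zero. Put $\eta=\delta/4$. Fix $\epsilon\in(0,s_0/4)$ such that
$\chi(2s)\le\eta s/2$ on $[0,2\epsilon]$, and let $s\in[\epsilon,2\epsilon]$.

For $j>J$, the bound \eqref{eq:env} at $0$ gives
\[
  \sum_{j>J}|u_j|e^{-js}\le e^{-Js}\sqrt{J+1}\,Ze^{J\varphi(0)}
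  =\sqrt{J+1}\,Ze^{J\varphi(s)}e^{-J\chi(s)} .
\]
For $j<(1-\eta)J$, we use \eqref{eq:env} at $2s$. Since
$\varphi(2s)+s-\varphi(s)=\chi(2s)-\chi(s)\le\eta s/2$, it gives
\[
  \sum_{j<(1-\eta)J}|u_j|e^{-js}\le e^{(1-\eta)Js}\sqrt{J+1}\,Ze^{J\varphi(2s)}
  \le\sqrt{J+1}\,Ze^{J\varphi(s)}e^{-J\eta s/2}.
\]
For $(1-\eta)J\le j\le J$, we use \eqref{eq:gj}. We have
$J^{j/2}/\sqrt{j!}\le Z$, $e^{J\varphi(0)}=S^Je^{2qJ/S^2}$, and $Se^s\le e^2$,
so
\[
  |u_j|e^{-js}\le Ze^{J(\varphi(0)-s)}e^{-\delta J}(Se^s)^{J-j}
  \le Ze^{J\varphi(s)}e^{-\delta J/2}.
\]
Adding the three ranges shows that $|h|\le3(J+1)e^{-c_1J}$ on the segment
$w([\epsilon,2\epsilon])\subset(0,1)$. Both $c_1>0$ and the segment depend
only on $q$ and $\delta$.

\emph{Step 3: the coefficients.}
By \eqref{eq:two}, there is $c_2>0$ such that $|h|\le e^{-c_2J}$ on the
circle $|w|=1/2$ for all large $J$. For $l\le J/2$ we have
$\varkappa_l\ge2^{-l/2}$, so Cauchy's estimate gives
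$|v_{J-l}|\le3^le^{-c_2J}$. The lemma follows with $c=\min(1/2,c_2/3)$.
\end{proof}

\subsection{Analytic obstruction}\label{app:obstruction}

We first find a complex zero of $p_t$, by applying the argument of
\cite[Lemma B.3]{miy} on a line. Since $P_t$ is injective on $L^2(\gamma)$,
the function $r_t$ is not constant. Choose a unit vector $\omega_0$ such that
$r_t$ is not constant on $\R\omega_0$. By \eqref{eq:mix}, the entire function
$z\mapsto r_t(z\omega_0)$ has order at most two. If it had no zero, Hadamard's
theorem would express it as $e^{Q(z)}$ with $Q$ a polynomial. On the real
line, $\operatorname{Re}Q(s)=\log r_t(s\omega_0)$ would then be a bounded
nonconstant polynomial, which is impossible.

Choose $R_1\ge2$ such that $z\mapsto p_t(z\omega_0)$ has a zero inside the
circle $\Gamma=\{|z|=R_1\}$ and no zero on it. The constants in
\eqref{eq:adm} are
\[
  R_0=R_1+2,\qquad
  \epsilon_0=\tfrac12\min\Bigl\{\min_{z\in\Gamma}|p_t(z\omega_0)|,\
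       \min_{x\in\R^d,\ |x|\le2}p_t(x)\Bigr\}.
\]
Recall that $K=e^{\sqrt N}(1+\norm{\nabla f})$. Since $K\ge e$ and
$K^2\ge N$, constants and powers of $N$ can be absorbed into powers of $K$.

\begin{lemma}[Quantitative obstruction]\label{lem:local}
Let $N\ge1$, let $p$ be $N$-admissible, and let $f\in\cP_N$. The vector field
$E=p\nabla f-\nabla p$ satisfies
\[
  \int_{|x|\le2}|E|^2\dd x\ge K^{-C},\qquad \norm{\dv E}_{L^1}\ge K^{-C}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:point} and \eqref{eq:mix}, $E$ is entire and $|E|\le K^C$ on the
complex ball of radius $R_0$. Put $P(z)=p(z\omega_0)$ and
$h(z)=\omega_0\cdot E(z\omega_0)$. By \eqref{eq:adm}, $|P|\ge\epsilon_0$ on
$\Gamma$, and Rouch\'e's theorem shows that $P$ has a zero inside $\Gamma$.
Moreover,
\[
  \frac{h(z)}{P(z)}=\frac{\mathrm d}{\mathrm dz}f(z\omega_0)-\frac{P'(z)}{P(z)} .
\]
By the argument principle, the integral of $h/P$ over $\Gamma$ has modulus at
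least $2\pi$. Hence $\max_\Gamma|h|\ge\epsilon_0/R_1$.

Apply \eqref{eq:two} in the disc of radius $R_0$ with $I=[-1,1]$. It gives
$s\in[-1,1]$ with $|E(s\omega_0)|\ge K^{-C}$. By Cauchy's estimates, $E$ is
$K^C$-Lipschitz on the real ball $|x|\le2$. Thus $|E|\ge K^{-C}/2$ on a ball
of radius $K^{-C'}\le1$ about $s\omega_0$. This proves the first bound.

For the second bound, let $w=f-\log p-f(0)+\log p(0)$, so that $E=p\nabla w$
and $w(0)=0$. On the ball $|x|\le2$ we have $\epsilon_0\le p\le C$, and hence
$|w|\le K^C$. The first condition in \eqref{eq:adm} and the derivative bounds
following \eqref{eq:mix} give
\begin{equation}\label{eq:decay}
  |E|+|\dv E|\le CN^{d+1}(1+|x|)^2(1+|\nabla f|+|\Delta f|)\,p_\gamma
  \quad\text{on }\R^d .
\end{equation}
We may therefore integrate by parts against the bounded function $\arctan w$:
\[
  \int\frac{|E|^2}{p\,(1+w^2)}\dd x=\int E\cdot\nabla\arctan w\dd x
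  =-\int\arctan(w)\dv E\dd x\le2\norm{\dv E}_{L^1}.
\]
The left side is at least $K^{-C}\int_{|x|\le2}|E|^2\dd x$, so the second
bound follows from the first.
\end{proof}

\subsection{Absence of a spectral gap}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Write $\cF u(\xi)=\int u(x)e^{i\xi\cdot x}\dd x$ and
$A=\sup_{k\ge bN}a_k(f)$. Put $r=p/p_\gamma$ and $U=p_\gamma\nabla f$. Then
$E=rU-\nabla p$, and integration by parts gives $D_{p,f}=-\cF(\dv E)$. Fix
$b_1\in(b,b')$. Split $U=U_{\rm lo}+U_{\rm hi}$, where $\cF U_{\rm lo}$ is the
restriction of $\cF U$ to $|\xi|^2\le b_1N$. Then
\[
  \dv E=\dv(rU_{\rm hi})+\dv(rU_{\rm lo})-\Delta p .
\]
We bound the three terms at frequencies $|\xi|^2>b'N$.

\emph{Step 1: all components of $\nabla f$.}
We claim that $|\langle\nabla f,\phi_{k,\omega}\rangle|\le\sqrt2\,a_k(f)$. Let
$F(z)=\int f(z+x)\dd\gamma(x)$, and let $F_k$ be its homogeneous part of
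degree $k$. A change of variables gives
$\nabla F(s\omega)=\int\nabla f(x)\,e_s(\omega\cdot x)\dd\gamma$. Comparing
powers of $s$, we obtain
\[
  \langle\nabla f,\phi_{k,\omega}\rangle=\sqrt{k!}\,\nabla F_{k+1}(\omega).
\]
The radial component of $\nabla F_{k+1}(\omega)$ is $(k+1)F_{k+1}(\omega)$.
Hence $a_k(f)=\sqrt{k!}\,(k+1)\max_{|\omega|=1}|F_{k+1}(\omega)|$. On each
great circle, $F_{k+1}$ is a trigonometric polynomial of degree at most
$k+1$. By Bernstein's inequality, the tangential component of its gradient
has length at most $(k+1)\max_{|\omega|=1}|F_{k+1}(\omega)|$. This proves the
claim.

\emph{Step 2: the high part.}
Apply \eqref{eq:poisson} to $\nabla f$, whose coefficients vanish for
$k\ge N$, and split the sum at $k=bN$. Step 1, Cauchy--Schwarz, and Bessel's
inequality give
\[
  |\cF U(\xi)|\le\sqrt{2N}\,A\,\PP(Q_{|\xi|^2}<N)^{1/2}
     +\norm{\nabla f}\,\PP(Q_{|\xi|^2}<bN)^{1/2}.
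\]
By \eqref{eq:chernoff}, the first probability is at most $e^{-c|\xi|^2}$ when
$|\xi|^2\ge2N$. The second obeys the same bound when $|\xi|^2\ge b_1N$. Hence
$\norm{(1+|\xi|)\cF U_{\rm hi}}_{L^2}\le K^C(A+e^{-cN})$. Since
$|r|+|\nabla r|\le K^C$ on $\R^d$, Plancherel's theorem yields
\[
  \norm{\dv(rU_{\rm hi})}_{L^2}\le K^C(A+e^{-cN}).
\]

\emph{Step 3: the low part.}
The field $U_{\rm lo}$ is entire, with
$\norm{U_{\rm lo}(\cdot+iy)}_{L^2}\le e^{|y|\sqrt{b_1N}}\norm U_{L^2}$, and
$\norm U_{L^2}\le\norm{\nabla f}$. By \eqref{eq:mix}, the entire field
$H=rU_{\rm lo}$ satisfies
\[
  \norm{H(\cdot+iy)}_{L^2}\le
  K^C\exp\Bigl(|y|\sqrt{b_1N}+\frac{|y|^2}{2\sigma^2}\Bigr)\qquad(y\in\R^d).
\]
These norms are locally bounded in $y$. The Paley--Wiener theorem for tubes
\cite[Chapter III, \S2]{sw} then states that $H(\cdot+iy)$ has Fourier
transform $e^{\xi\cdot y}\cF H(\xi)$.

Fix $\lambda<1$ with $\epsilon:=\sigma^2(\lambda\sqrt{b'}-\sqrt{b_1})>0$.
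Cover $\R^d$ by finitely many cones
$\{\xi:\omega\cdot\xi\ge\lambda|\xi|\}$, and for each cone take
$y=\epsilon\sqrt N\,\omega$. If $\xi$ lies in the cone, $|\xi|^2>b'N$, and
$N$ is large, then
$|\xi|e^{-\xi\cdot y}\le\sqrt{b'N}\exp(-\epsilon\lambda N\sqrt{b'})$. The
exponents combine to
\[
  N\Bigl(\epsilon\sqrt{b_1}-\epsilon\lambda\sqrt{b'}
     +\frac{\epsilon^2}{2\sigma^2}\Bigr)=-\frac{\epsilon^2N}{2\sigma^2}.
\]
Summing over the cones gives
$\norm{\,|\xi|\cF H}_{L^2(|\xi|^2>b'N)}\le K^Ce^{-cN}$.

\emph{Step 4: conclusion.}
Since $p$ is a mixture, $|\cF(\Delta p)(\xi)|\le|\xi|^2e^{-\sigma^2|\xi|^2/2}$.
With Steps 2 and 3, this shows that
$\norm{D_{p,f}}_{L^2(|\xi|^2>b'N)}\le K^C(A+e^{-cN})$. Let $\eta$ denote the
left side of the inequality in the proposition. Plancherel's theorem now gives
$\norm{\dv E}_{L^2}\le K^C\eta$.

By \eqref{eq:decay} and $\norm{\Delta f}\le\sqrt{dN}\norm{\nabla f}$, we also
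have $\norm{(1+|x|)^{d+1}\dv E}_{L^2}\le K^C$. Two applications of
Cauchy--Schwarz give
\[
  \norm{\dv E}_{L^1}^2\le C\int(1+|x|)^{d+1}|\dv E|^2\dd x\le K^C\eta .
\]
Lemma~\ref{lem:local} therefore implies $\eta\ge K^{-C}$.
\end{proof}

\section{Proofs for estimation with a growing degree}\label{app:finite}

\subsection{Approximation error}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Take $p=p_t$ and $f=f_N^\star$ in Lemma~\ref{lem:local}. Since
$B_N=\int|E|^2/p_t\dd x$ and $p_t\le C$, the lemma and \eqref{eq:bounded}
give the lower bound.

For the upper bound, recall that $\nabla r_t$ is bounded on a tube about
$\R^d$. On a thinner tube we thus have $\operatorname{Re}r_t\ge m/2$, so
$g=\log r_t$ is bounded and holomorphic there. By Cauchy's estimates, the
tensor of $k$th derivatives satisfies $\norm{\nabla^kg}\le C^kk!$ for
$k\ge1$. Let $g_j$ be the Hermite component of $g$ of total degree $j$. Then
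$\norm{\nabla^kg}^2=\sum_jj(j-1)\cdots(j-k+1)\norm{g_j}^2$. For $N\ge2$, the
potential $\sum_{j\le N}g_j-|x|^2/2$ lies in $\cP_N$. Hence, for
$1\le k\le N/2$,
\[
  B_N\le M\sum_{j>N}j\norm{g_j}^2\le M(2/N)^k\norm{\nabla^{k+1}g}^2
  \le C\Bigl(\frac{C(k+1)^2}N\Bigr)^k .
\]
For large $N$, take $k+1=\lfloor c\sqrt N\rfloor$ with $c$ small. The
remaining values of $N$ are covered by enlarging $C$.
\end{proof}

\subsection{Estimation below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a)]
Since $2q\kappa<1$, we can choose $\theta\in(0,1]$ with
$2q\kappa(1+\theta)<1$. Put $N_0=\lfloor\kappa\log n\rfloor$ and
\[
  \varepsilon_n=\sum_{|\alpha|,|\alpha'|\le N_0}
  \Bigl|\int\phi_\alpha\phi_{\alpha'}\dd(\widehat\mu_\tau-\rho_t)\Bigr| .
\]
The von Bahr--Esseen inequality \cite{vbe} states that
$\E|\sum_iZ_i|^{1+\theta}\le2\sum_i\E|Z_i|^{1+\theta}$ for independent
centered variables $Z_i$. Apply it to the centered versions of
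$P_\tau(\phi_\alpha\phi_{\alpha'})(Y_i)$. By Lemma~\ref{lem:prod} and
$\rho_{t-\tau}\le M\gamma$,
\[
  \E\varepsilon_n\le CN_0^{2d}\,n^{-\theta/(1+\theta)}(1+2\theta q)^{N_0}
  \le CN_0^{2d}\,n^{-\theta/(1+\theta)+2\theta q\kappa}.
\]
The last exponent of $n$ is negative. By Markov's inequality,
$\varepsilon_n\le n^{-c}$ with probability tending to one. We work on this
event, with $n$ large.

All $F,G\in\cP_{N_0}$ satisfy
$|\int FG\dd(\widehat\mu_\tau-\rho_t)|\le\varepsilon_n\norm F\norm G$. In
particular,
$\int|\nabla h|^2\dd\widehat\mu_\tau\ge\frac m2\norm{\nabla h}^2$ for
$h\in\cP_{N_0}$. For each $N\le N_0$, the empirical minimizer $f$ therefore
exists and is unique up to a constant. Put $h=f-f_N^\star$. The empirical and
population normal equations give
\[
  \frac m2\norm{\nabla h}^2\le\int|\nabla h|^2\dd\widehat\mu_\tau
  =-\int\Psi h\dd(\widehat\mu_\tau-\rho_t)
  \le\varepsilon_n\bigl(C_0+\sqrt{dN}\bigr)\norm{\nabla h}.
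\]
Thus $\norm{\nabla h}^2\le C\varepsilon_n^2\log n$. Finally,
$\cE_N^\tau=B_N+\norm{\nabla h}_{L^2(\rho_t)}^2$ by orthogonality.
\end{proof}

\subsection{Normal equations for light-tailed measures}

\begin{proof}[Proof of Proposition~\ref{prop:light}]
Fix a unit vector $\omega$ and consider the entire function
\[
  G(z)=\int\bigl(\partial_\omega f(x)+z\bigr)\,e_z(\omega\cdot x)\dd\mu(x).
\]
Then $D_{\mu,f}(s\omega)=is\,e^{-s^2/2}G(is)$. The coefficient of
$z^k/\sqrt{k!}$ in $G$ is the left side of \eqref{eq:normal} with test
function $\phi_{k+1,\omega}/\sqrt{k+1}$. Hence $G$ vanishes to order at least
$N$ at the origin.

For real $y$ we have the identity
\[
  |e_z(y)|=e^{y^2/4}\exp\bigl(|z|^2/2-(y/2-\operatorname{Re}z)^2\bigr).
\]
Put $\Lambda=CN^{2d+2}(1+\norm{\nabla f})$ with $C$ large. The identity,
\eqref{eq:point}, and \eqref{eq:light} give
$|G(z)|\le\Lambda e^{|z|^2/2}$ for $|z|\le2\sqrt N$.

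Now let $z$ be real with $\frac{1+\beta}2\sqrt N\le z\le\sqrt N$. If
$|x|\le2\beta\sqrt N$, then $(\omega\cdot x/2-z)^2\ge(1-\beta)^2N/4$. The
remaining $x$ are controlled by the second condition in \eqref{eq:light}.
For these $z$ we therefore have
\[
  |G(z)|\le2\Lambda e^{z^2/2}e^{-\epsilon'N},\qquad
  \epsilon'=\min\{\epsilon,(1-\beta)^2/4\}.
\]

Define
\[
  h(w)=\frac{G(\sqrt N\,w)}{\Lambda e^{N/2}w^N},\qquad
  \psi(u)=\frac{u^2-1}2-\log u .
\]
The function $h$ is entire. The function $\psi$ is nonnegative and is
$O((u-1)^2)$ near $u=1$. The first bound on $G$ reads
$|h(w)|\le e^{N\psi(|w|)}$ for $0<|w|\le2$. In particular, $|h|\le1$ on the
unit disc, by the maximum principle. Choose a compact segment
$I\subset(\frac{1+\beta}2,1)$ of positive length on which
$\psi\le\epsilon'/2$. The second bound on $G$ gives
$|h|\le2e^{-\epsilon'N/2}$ on $I$. By \eqref{eq:two}, there is $c_1>0$ with
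$|h|\le e^{-c_1N}$ on $|w|=1/2$ for large $N$.

For $1\le u\le R\le2$, Hadamard's three-circles theorem gives
\[
  \frac1N\log\max_{|w|\le u}|h(w)|
  \le\frac{-c_1\log(R/u)+\psi(R)\log(2u)}{\log(2R)} .
\]
Since $\psi(R)=O((R-1)^2)$, we can fix $R>1$ for which the right side is
negative at $u=1$. By continuity it is also negative at some $u>1$. Thus
$|h|\le e^{-c_2N}$ on $|w|\le u$. For $0<s\le u\sqrt N$ and $w=is/\sqrt N$,
we conclude that
\[
  |D_{\mu,f}(s\omega)|=s\Lambda e^{-N\psi(|w|)}|h(w)|
  \le2\sqrt N\Lambda e^{-c_2N}.
\]
None of the constants depends on $\omega$, $\mu$, or $f$, so the proposition
follows.
\end{proof}

\subsection{Divergence above the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(b)]
Let $N\ge\kappa\log n$, and let $f\in\cP_N$ be any minimizer of
$L_{\widehat\mu_\tau}$. Since
\[
  \norm{\nabla f-s_t}_{L^2(\rho_t)}\ge\sqrt m\,\norm{\nabla f}
     -\norm{s_t}_{L^2(\rho_t)},
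\]
it is enough to bound $\norm{\nabla f}$ from below. We take $n$ large
throughout. None of the events used below depends on $N$ or $f$.

\emph{Step 1: the tails of $\widehat\mu_\tau$.}
Choose $\eta\in(0,1)$ such that $\beta_0^2:=(1+\eta)e^{2\tau}/(2\kappa)<1$,
and fix $\beta\in(\beta_0,1)$. Put $R=\sqrt{2(1+\eta)\log n}$, so that
$e^\tau R\le2\beta_0\sqrt N$. With probability tending to one,
\[
  \max_i|Y_i|\le R,\qquad S_n:=\frac1n\sum_ie^{|Y_i|^2/2}\le(\log n)^d .
\]
The first bound follows from $n\PP(|Y_1|>R)\le CR^dn^{-\eta}$. The second
then follows from Markov's inequality, because
$\E[e^{|Y_1|^2/2}1_{\{|Y_1|\le R\}}]\le CR^d$.

On this event, $\widehat\mu_0$ satisfies \eqref{eq:light} at once. For
$\tau=t$, completing the square gives
\begin{equation}\label{eq:tilt}
  e^{|x|^2/2}\,\widehat\mu_t(\mathrm dx)=\frac{e^{dt}}n\sum_i
     e^{|Y_i|^2/2}\,\mathcal N(e^tY_i,e^{2t}\sigma^2I)(\mathrm dx).
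\end{equation}
This measure has total mass $e^{dt}S_n\le N^{d+1}$. Its Gaussian components
have a fixed covariance, and their centers lie in the ball of radius
$2\beta_0\sqrt N$. Hence \eqref{eq:light} holds for some $\epsilon>0$. In
both cases, Proposition~\ref{prop:light} provides $b'\in(1,2)$ with
\begin{equation}\label{eq:defect}
  \norm{D_{\widehat\mu_\tau,f}}_{L^2(|\xi|^2\le b'N)}\le Ke^{-cN}.
\end{equation}
We will use Proposition~\ref{prop:gap} with this $b'$ and with $b=1$. Its
first term then vanishes, because $a_k(f)=0$ for $k\ge N$.

\emph{Step 2: OISM.}
The density $\widehat p$ of $\widehat\mu_t$ is a mixture. By \eqref{eq:tilt},
$\widehat p/p_\gamma\le\sigma^{-d}S_n\le N^{d+1}$. On the complex ball of
radius $R_0+1$, the value $\widehat p(z)$ is an average of $n$ independent,
uniformly bounded variables with mean $p_t(z)$. The mean-value inequality for
holomorphic functions therefore gives
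\[
  \E\sup_{|z|\le R_0}|\widehat p-p_t|^2
  \le C\int_{|z|\le R_0+1}\E|\widehat p(z)-p_t(z)|^2\dd z\le\frac Cn .
\]
With probability tending to one, $\widehat p$ is thus $N$-admissible for all
$N\ge\kappa\log n$. Proposition~\ref{prop:gap} and \eqref{eq:defect} then
give $K^{-C}\le2Ke^{-cN}$. Hence $K\ge e^{c'N}$, and so
$\norm{\nabla f}\ge e^{c'N/2}$. This proves both claims for OISM.

\emph{Step 3: the direct method for
$N\le N_1:=\lfloor(\log n)^{15/8}\rfloor$.}
Put
$Z_\alpha(\xi)=\int\phi_\alpha e^{i\xi\cdot x}\dd(\widehat\mu_0-\rho_t)$.
Then $\E|Z_\alpha(\xi)|^2\le M/n$. By Markov's inequality, with probability
tending to one,
\[
  \int_{|\xi|^2\le2N_1}(1+|\xi|)^4\sum_{|\alpha|\le N_1}|Z_\alpha(\xi)|^2\dd\xi
  \le n^{-1/2}.
\]
Expanding $\nabla f$ in the Hermite basis and applying Cauchy--Schwarz, we
obtain
\[
  \norm{D_{\widehat\mu_0,f}-D_{p_t,f}}_{L^2(|\xi|^2\le2N_1)}\le Kn^{-1/4}.
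\]
Combine this with \eqref{eq:defect} and with Proposition~\ref{prop:gap} for
$p=p_t$. The result is $K^{-C}\le K(2e^{-cN}+n^{-1/4})$, so $K\ge n^{c'}$.
Since $e^{\sqrt{N_1}}=n^{o(1)}$, it follows that
$\norm{\nabla f}\ge n^{c'/2}$.

\emph{Step 4: the direct method for $N>N_1$.}
At these degrees a test polynomial can isolate a single observation. Let
$y_1>y_2$ be the two largest first coordinates of the $Y_i$, and let $\Phi$
be the distribution function of one such coordinate. By the bounds
$m\le r_t\le M$ and the Gaussian Mills ratio, the hazard rate of $\Phi$ at
$y$ is at most $C(1+|y|)$. With $g=1/\log n$, we thus have
$\Phi(y+g)-\Phi(y)\le CgR(1-\Phi(y))$ for $|y|\le R$. Since
$n(n-1)\int_0^1u^{n-2}(1-u)\dd u=1$,
\[
  \PP(y_1-y_2\le g,\ |y_2|\le R)
  =n(n-1)\int_{-R}^R\Phi(y)^{n-2}\bigl(\Phi(y+g)-\Phi(y)\bigr)\dd\Phi(y)
  \le CgR .
\]
This tends to zero, so we may assume that $y_1-y_2>g$.

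Let $T_k$ be the Chebyshev polynomial of degree $k$. It satisfies
$|T_k|\le1$ and $|T_k'|\le k^2$ on $[-1,1]$, and
$T_k(1+u)\ge\frac12(1+\sqrt{2u})^k$ for $u\ge0$. Test \eqref{eq:normal} with
$h(x)=H(x_1)$, where $H$ is a polynomial of degree $N$ with
\[
  H'(y)=(y-y_1)\,T_{N-2}\Bigl(1+\frac{y-y_2}R\Bigr).
\]
At the extreme observation, $H'(y_1)=0$ and
$H''(y_1)\ge\frac12(1+\sqrt{2g/R})^{N-2}$. At every other observation the
argument of $T_{N-2}$ lies in $[-1,1]$, so $|H'|\le2R$ and $|H''|\le3N^2$.
Also $|\nabla f(Y_i)|\le CN^{d/2}n\norm{\nabla f}$, by \eqref{eq:point} and
$e^{R^2/4}\le n$. The normal equation therefore implies
\[
  \exp\bigl(cN(\log n)^{-3/4}\bigr)\le Cn^3N^{d+2}(1+\norm{\nabla f}).
\]
For $N>N_1$, the quantity $N(\log n)^{-3/4}$ is at least $(\log n)^{9/8}$ and
at least $N^{3/5}$. It dominates both $\log n$ and $\log N$, so
$\norm{\nabla f}\ge n$ for large $n$. Together with Step 3, this proves the
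claim for the direct method.
\end{proof}

\end{document}
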